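# A Short Proof of the Performance Ratios of Rollout Algorithms for the 0-1 Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertazzi stated that, for the 0-1 knapsack problem, rollout raises the worst-case performance ratio of the greedy algorithm from 0 to 1/2 and that of the extended greedy algorithm from 1/2 to 2/3. We give a short proof of both tight ratios, the second for extended greedy policies whose scan skips an item that does not fit and continues. The proof inserts the first optimal item that the scan rejects, and needs no distinction between large and small items. It also gives a stronger bound: if such a policy has performance ratio $\alpha$ in an instance, then its rollout has ratio at least $\max\{\alpha,1-\alpha/2\}$. The condition on the scan cannot be dropped. If the scan stops at the first item that does not fit, as in the wording of the original definition, the worst-case ratio of the rollout is exactly 1/2.

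**Keywords** Rollout algorithms · 0-1 knapsack problem · Minimum performance ratio · Worst-case performance ratio

## 1 Introduction

A rollout algorithm builds a solution one decision at a time. It evaluates each available decision by completing the solution with a given heuristic, the base policy, and takes the best one. Under mild conditions, it is never worse than its base policy (see [1]).

Bertazzi [2] quantified the improvement for the 0-1 knapsack problem by studying two questions. If the base policy obtains a fraction $\alpha$ of the optimal profit in an instance, which fraction is guaranteed to the rollout algorithm? And which fraction is guaranteed over all instances? The main result concerns extended greedy base policies, for which the answers are $\max\{\alpha,2/3\}$ and a tight $2/3$ [2, Theorems 4.4, 5.3 and 5.4]. For the plain greedy policies, they are $\max\{\alpha,1-\alpha\}$ and a tight $1/2$ [2, Theorems 4.3, 5.1 and 5.2]. These results are recalled in [3] and [4]; an average-case analysis is given in [3].

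The proof of the ratio $2/3$ in [2] follows the analysis of the approximation scheme of [5] (see also [6]). It inserts the most profitable item of an optimal solution and distinguishes two cases, according to whether this item carries a third of the optimal profit. The second case requires a separate study of the greedy solution of the residual problem. A similar division appears in [7] for submodular objectives.

Our aim is to remove this division by inserting a different item: the first optimal item that the greedy scan rejects. The optimal profit that remains is then at most the profit $z^A$ of the base policy. An extended greedy policy loses at most half of what remains, so the rollout algorithm loses at most $z^A/2$. This gives the ratio $\max\{\alpha,1-\alpha/2\}$, which is at least $2/3$, and is strictly better than the bound of [2] when $\alpha<2/3$. One argument then proves tightness for all these policies, and it needs only the first iteration.

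The statement of the main result requires a correction. In the Ext-Greedy Algorithm of [6], the scan continues after an item that does not fit. In the definition printed in [2], it stops. **With the stopping rule, Theorems 4.4 and 5.3 of [2] are false**, and we prove that the worst-case ratio is then $1/2$. We prove both theorems for the continuing scan. We prove Theorems 4.2, 4.3, 5.1, 5.2 and 5.4 of [2] as they are stated, the last one being the ratio $2/3$ for the Improved Ext-Greedy Algorithm.

The ingredients of the proof are known. Lemma 2.1 is a form of Dantzig's bound [8], and the first rejected optimal item is a standard tool for analysing greedy algorithms (see [9], [10], [7] and [2]). Inequality (3) below comes from the proof of [2, Theorem 4.1], and inserting the critical item is the idea of [2, Theorem 4.3]. Our contribution is to apply (3) to the first rejected optimal item. We are not aware of an earlier statement of the resulting bound or of the counterexample.

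Section 2 defines the base policies and proves the one property of greedy solutions that we need. Section 3 describes the rollout algorithm. Section 4 proves the minimum performance ratios, and Sect. 5 determines the worst-case ratios.

## 2 The Knapsack Problem and the Base Policies

An instance consists of a capacity $b$ and a set $U$ of $n\ge1$ items, with profits $p_i>0$ and weights $0<w_i\le b$. We write $p(S)$ and $w(S)$ for the total profit and weight of $S\subseteq U$. Let $U^*$ maximize $p(S)$ subject to $w(S)\le b$, and let $z^*=p(U^*)$. The profit of an algorithm $A$ is $z^A$ and its performance ratio is $z^A/z^*$. Its worst-case performance ratio $W(A)$ is the infimum of this ratio over all instances.

A *subproblem* $(S,c)$ has item set $S\subseteq U$ and capacity $c\ge0$. Items heavier than $c$ are discarded first, so a subproblem is either an instance or empty. We write $z^*(S,c)$ and $z^A(S,c)$ for the corresponding profits, which are 0 if it is empty. In all orderings, ties are broken by index.

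**The Greedy Algorithm ($G$)** It scans the items by non-increasing $p_i/w_i$ and inserts them. It stops at the first item that does not fit, called the *critical item*.

**The Improved Greedy Algorithm ($IG$)** It scans the items in the same order, but rejects an item that does not fit and continues.

**The $p_i$-Greedy Algorithm ($PG$)** It works as $IG$, with the items ordered by non-increasing profit.

**The Extended Greedy Algorithms** Each of them returns the better of two solutions:

- the *Ext-Greedy Algorithm* ($EG$), as worded in [2], compares $G$ with the most profitable single item;
- the *Full Ext-Greedy Algorithm* ($FEG$), called Ext-Greedy in [6], compares $IG$ with the most profitable single item;
- the *Improved Ext-Greedy Algorithm* ($IEG$) of [2] compares $IG$ with $PG$.

Both $G$ and $IG$ lose at most the profit of one item. What matters for us is that, for $IG$, this item can be chosen in the optimal solution.

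**Lemma 2.1** *In every instance:*

*(i) there is an item $j\in U^*$ such that $z^*\le z^{IG}+p_j$;*

*(ii) there is an item $s\in U$ such that $z^*\le z^{G}+p_s$.*

*Proof* (i) If $IG$ inserts all of $U^*$, any $j\in U^*$ will do. Otherwise, let $j$ be the first item of $U^*$ that it rejects. Let $Q$ consist of $j$ and the items inserted before $j$ is examined, so that $w(Q)>b\ge w(U^*)$. Set $r=p_j/w_j$. The quantity $p_i-rw_i$ is non-negative on $Q$. It is non-positive on $U^*\setminus Q$, since these items come after $j$. Hence
$$z^*-r\,w(U^*)\le p(Q)-r\,w(Q),$$
and so $z^*\le p(Q)\le z^{IG}+p_j$.

(ii) If $G$ inserts every item, any $s$ will do. Otherwise, the same argument applies with the critical item $s$ in place of $j$, and now $p(Q)=z^G+p_s$. □

Part (ii) gives the classical ratio of the extended greedy algorithms, in every instance and therefore in every subproblem:
$$z^{IEG}\ge z^{FEG}\ge z^{EG}\ge\max\{z^G,p_s\}\ge z^*/2. \tag{1}$$

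## 3 The Rollout Algorithm

The rollout algorithm with base policy $A$ is denoted by $AR$.

**Algorithm $AR$**

1. Start from $(S,c):=(U,b)$.
2. While some item of $S$ has weight at most $c$:

   (a) compute $\Pi_i=p_i+z^A(S\setminus\{i\},c-w_i)$ for each such item $i$;

   (b) insert an item $i$ with the largest $\Pi_i$, breaking ties arbitrarily;

   (c) replace $(S,c)$ by $(S\setminus\{i\},c-w_i)$.

Let $\Pi$ be the largest value $\Pi_i$ in the first iteration. The next lemma is the standard sequential improvement argument of [1]. It is used implicitly in [2], and we include it for completeness.

**Lemma 3.1** *For each of the six base policies of Sect. 2, $z^{AR}\ge\Pi\ge z^A$.*

*Proof* Every non-empty subproblem $(S,c)$ has an item $i$, with $w_i\le c$, such that
$$z^A(S,c)\le p_i+z^A(S\setminus\{i\},c-w_i). \tag{2}$$
For $G$, $IG$, $PG$ and the single-item rule, take the first item inserted: on the smaller subproblem, the rule again inserts all the other items of its solution. For the better of two such rules, take the item supplied by the rule that is better on $(S,c)$.

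By (2), the profit already inserted plus $z^A(S,c)$ never decreases during the rollout. This sum is $z^A$ at the start, $\Pi$ after the first iteration and $z^{AR}$ at the end. □

## 4 Minimum Performance Ratios

In this section, we fix an instance and set $\alpha=z^A/z^*$. All the values $\Pi_i$ refer to the first iteration.

### 4.1 A Bound for Base Policies That Dominate the Improved Greedy Algorithm

**Theorem 4.1** *Let $A$ be a base policy with $W(A)\ge k$, where $0\le k\le1$. In every instance in which $z^A\ge z^{IG}$,*
$$\Pi\ge z^*-(1-k)z^A.$$

*Proof* For any $j\in U^*$, the set $U^*\setminus\{j\}$ is feasible once $j$ has been inserted. Therefore,
$$\Pi\ge\Pi_j\ge p_j+k(z^*-p_j)=z^*-(1-k)(z^*-p_j). \tag{3}$$
The item $j$ of Lemma 2.1(i) satisfies $z^*-p_j\le z^{IG}\le z^A$. □

Theorem 4.1 gives $\Pi/z^*\ge k+(1-k)(1-\alpha)$. The generic bound of [2, Theorem 4.1] has the term $k+(1-k)(1-\alpha)/n$ instead, but does not assume $z^A\ge z^{IG}$. That term also follows from (3), by taking the most profitable item of $U^*$, for which $p_j\ge z^*/n$.

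### 4.2 Bounds for the Specific Base Policies

**Theorem 4.2** *In every instance:*

*(i) if $A$ is $FEG$ or $IEG$, then $z^{AR}/z^*\ge\max\{\alpha,1-\alpha/2\}\ge2/3$;*

*(ii) if $A$ is $G$ or $IG$, then $z^{AR}/z^*\ge\max\{\alpha,1-\alpha\}\ge1/2$.*

*The same bounds hold for $\Pi/z^*$, that is, after one iteration.*

*Proof* By Lemma 3.1, $z^{AR}\ge\Pi\ge\alpha z^*$.

(i) By (1), Theorem 4.1 applies with $k=1/2$ and gives $\Pi\ge(1-\alpha/2)z^*$. The larger of $\alpha$ and $1-\alpha/2$ is at least their weighted mean $\frac13\alpha+\frac23(1-\frac\alpha2)=\frac23$.

(ii) The item $s$ of Lemma 2.1(ii) gives $\Pi\ge p_s\ge z^*-z^G\ge(1-\alpha)z^*$. □

## 5 Worst-Case Performance Ratios

We first show that the constants in Theorem 4.2 are tight, treating $PG$ at the same time. We then turn to $EG$.

### 5.1 The Tight Instances

As in the examples of [2], one item lures the rollout algorithm away from the optimal solution. We let this item fill the knapsack, so that the algorithm ends after one iteration.

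**Theorem 5.1** *The worst-case performance ratio of $AR$ is $2/3$ if $A$ is $FEG$ or $IEG$, it is $1/2$ if $A$ is $G$ or $IG$, and it is $0$ if $A$ is $PG$.*

*Proof* The lower bounds follow from Theorem 4.2. For the upper bounds, let $M\ge4$ be an integer. Each row below is an instance made of identical *blocks*, one *spoiler* and one *decoy*. Items are written as (profit, weight).

| Base policy | $b$ | Blocks | Spoiler | Decoy |
|---|---|---|---|---|
| $FEG$, $IEG$ | $3M$ | $3$ copies of $(M,M)$ | $(M+2,\,M+1)$ | $(2M+3,\,3M)$ |
| $G$, $IG$ | $2M$ | $2$ copies of $(M,M)$ | $(2,\,1)$ | $(M+3,\,2M)$ |
| $PG$ | $M$ | $M$ copies of $(1,1)$ | $(2,\,M-1)$ | $(4,\,M)$ |

Let $v$ be the profit of the spoiler plus that of one block. The decoy fills the knapsack and has profit $v+1$. The spoiler fits with one block but not with two, so a feasible set containing it has profit at most $v$.

If a block is inserted first, the decoy is discarded, and the spoiler comes first in every ordering that the base policy uses. The base policy therefore selects it. Hence $\Pi_i\le v$ for every item other than the decoy, and the rollout algorithm inserts the decoy and stops.

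The blocks form a feasible set of profit $b$. The performance ratios in the three rows are thus at most $(2M+3)/(3M)$, $(M+3)/(2M)$ and $4/M$. Let $M\to\infty$. □

### 5.2 The Ext-Greedy Algorithm with the Stopping Rule

Theorem 4.1 does not cover $EG$ in general, because $z^{EG}$ can be smaller than $z^{IG}$. In fact, rollout does not improve the worst-case ratio of this policy.

**Theorem 5.2** $W(EGR)=1/2$.

*Proof* The lower bound follows from (1) and Lemma 3.1. For the upper bound, let $M\ge3$ be an integer and $b=M^2$. The items, in decreasing order of $p_i/w_i$, are as follows.

| Type | Number | $p_i$ | $w_i$ |
|---|---|---|---|
| rich | $M$ | $M$ | $1$ |
| large | $1$ | $M^2$ | $M^2-2$ |
| poor | $M^2-M$ | $1$ | $1$ |

The rich and poor items together fill the knapsack, so $z^*\ge2M^2-M$.

Suppose that a rich or poor item $i$ is inserted first. The large item still fits and is not discarded. Then $G$ inserts the remaining rich items and stops at the large one, with profit at most $M^2$. The best single item has profit $M^2$. Hence $\Pi_i\le M^2+M$.

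If the large item is inserted first, $G$ adds two rich items, for a total of $M^2+2M$. The rollout algorithm therefore inserts the large item. Only two units of capacity remain, so
$$\frac{z^{EGR}}{z^*}\le\frac{M^2+2M}{2M^2-M}=\frac{M+2}{2M-1},$$
which tends to $1/2$ as $M\to\infty$. □

For $M=9$, the ratio is already at most $11/17<2/3$. The instance depends neither on tie-breaking nor on the convention of discarding heavy items.

The step of [2] that fails is in Case 2 of the proof of Theorem 4.4. The lower bound used there for the weight of the non-optimal greedy items assumes that the first optimal item left out did not fit. Under the stopping rule, that item may never be examined, as happens here to the poor items. The lower bound of [2, Theorem 5.4] is deduced there from the one for $EGR$. Theorem 4.2(i) proves it directly.

## 6 Conclusions

The ratio $2/3$ has a short explanation. After the first optimal item rejected by the greedy scan is inserted, the rest of the optimal solution is worth at most $z^A$, and an extended greedy policy recovers at least half of that rest. For the policies $FEG$ and $IEG$, whose scan continues past rejected items, this gives the bound $\max\{\alpha,1-\alpha/2\}$ after one iteration and the tight worst-case ratio $2/3$. For the policy $EG$, whose scan stops, the worst-case ratio is $1/2$ even when all iterations are run. We have not determined whether $1-\alpha/2$ is best possible for the complete rollout algorithms at each fixed $\alpha<2/3$.

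## References

1. Bertsekas, D.P., Tsitsiklis, J.N., Wu, C.: Rollout algorithms for combinatorial optimization. J. Heuristics **3**, 245–262 (1997)
2. Bertazzi, L.: Minimum and worst-case performance ratios of rollout algorithms. J. Optim. Theory Appl. **152**, 378–393 (2012)
3. Mastin, A., Jaillet, P.: Average-case performance of rollout algorithms for knapsack problems. J. Optim. Theory Appl. **165**, 964–984 (2015)
4. Morales, F.A., Martínez, J.A.: Expected performance and worst case scenario analysis of the divide-and-conquer method for the 0-1 knapsack problem. arXiv:2008.04124 (2020)
5. Caprara, A., Kellerer, H., Pferschy, U., Pisinger, D.: Approximation algorithms for knapsack problems with cardinality constraints. Eur. J. Oper. Res. **123**, 333–345 (2000)
6. Kellerer, H., Pferschy, U., Pisinger, D.: Knapsack Problems. Springer, Berlin (2004)
7. Feldman, M., Nutov, Z., Shoham, E.: Practical budgeted submodular maximization. arXiv:2007.04937 (2020)
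8. Dantzig, G.B.: Discrete-variable extremum problems. Oper. Res. **5**, 266–288 (1957)
9. Sahni, S.: Approximate algorithms for the 0/1 knapsack problem. J. ACM **22**, 115–124 (1975)
10. Khuller, S., Moss, A., Naor, J.: The budgeted maximum coverage problem. Inf. Process. Lett. **70**, 39–45 (1999)
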